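# Convex-combination inertia for the subgradient extragradient method in Banach spaces: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the subgradient extragradient method for a monotone Lipschitz variational inequality can gain from an inertial step that is a fixed convex combination, in the dual space, of earlier iterates. We use the smallest residual among the first $N$ iterates and allow any bounded starting history. Over the class of 2-uniformly convex, 2-uniformly smooth spaces, with sufficiently small step size, the optimal exponent is exactly $2/3$; without inertia it is $1/2$. Weights of infinite support give every exponent below $2/3$, and no weights give a larger one in all these spaces. For small step sizes, every exponent below $2/3$ is also reached in $L_q$, $1<q\le2$, for the usual stopping quantity. From a constant history, the accelerated iterates converge strongly.

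*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Subgradient extragradient method, variational inequality, inertial algorithm, duality mapping, rate of convergence.

## 1. Introduction

Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
By Xu [16], there is $\alpha\in(0,1]$ such that
$$\alpha\|x-y\|^2\le\phi(x,y),\qquad x,y\in E.\tag{1.1}$$
Let $C\subset E$ be closed and convex, with generalized projection $\Pi_C$ and normal cone $N_C$. Let $A:E\to E^*$ be monotone and $L$-Lipschitz. We assume that
$$VI(C,A)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \text{for all }y\in C\}$$
is nonempty. For a step size $\tau>0$ we write $\sigma=\tau L/\alpha$.

The subgradient extragradient method is due to Censor, Gibali and Reich [3]. Chidume and Nnakwe [4] extended it to the present setting. Khan, Ugwunnadi, Makukula and Abbas [9] preceded it by the step
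$$w_n=J^{-1}\big((1-\delta_n)Jx_n+\delta_nJx_{n-1}\big).\tag{1.2}$$
Ordinary inertia extrapolates, whereas (1.2) averages in $E^*$. Remark 4.2(iv) of [9] asserts that this convex combination speeds up convergence, but no rate is proved there. This suggests a question: *how much speed can a convex combination with fixed weights provide?*

To answer it, we allow any depth. By *weights* we mean numbers $p_j\ge0$, $j\ge1$, with sum $1$. Given a bounded *history* $(z_n)_{n<0}$, define for $n\ge0$
$$\begin{cases}
w_n=J^{-1}\big(\sum_{j\ge1}p_jJz_{n-j}\big),\\
y_n=\Pi_CJ^{-1}(Jw_n-\tau Ax_n),\\
T_n=\{x\in E:\langle x-y_n,\,Jw_n-\tau Ax_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{T_n}J^{-1}(Jw_n-\tau Ay_n).
\end{cases}\tag{1.3}$$
Here $x_n$ is chosen by one of two rules:
$$\text{(W)}\quad x_n=w_n,\qquad\qquad\text{(Z)}\quad x_n=z_{n-1}.$$
Rule (W) is the choice made in [9], and (Z) is its heavy-ball counterpart. For $p_1=1$, both give the method without inertia.

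The *residual* is $g_n=Jw_n-Jz_n$. It belongs to $\tau(A+N_C)y_n$ by Lemma 3.1, and it equals $\tau Ay_n$ when $C=E$. We also consider the usual stopping quantity $\|y_n-w_n\|$.

For non-Euclidean extragradient methods without inertia, the known best-iterate bound has order $N^{-1/2}$; see Dang and Lan [6]. Golowich, Pattathil and Daskalakis [7] proved a last-iterate lower bound of this order for stationary linear methods with finite memory. In Euclidean spaces, anchoring with time-dependent coefficients gives order $N^{-1}$ (Yoon and Ryu [18], Cai and Zheng [2]). Yarotsky [17] showed that stationary methods with infinite memory accelerate quadratic minimization in Hilbert space. Averaging over the whole past goes back to Mann [10], and its continuous-time relatives are the Volterra equations studied by Clément and Nohel [5].

Motivated by these works, we prove the following.

* With rule (Z), Lipschitz $J$ and $\sigma^2<2/3$, explicit weights give $\min_{n\le N}\|g_n\|=O(N^{-2/3}\log N)$. Theorem 3.1 also covers Hölder continuous $J$.
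* With rule (W) and small $\sigma$, every exponent below $2/3$ is reached by $\min_{n\le N}\|y_n-w_n\|$, if $J$ is Lipschitz or $E=L_q$, $1<q\le2$ (Theorem 3.2).
* No weights give an exponent above $2/3$ for all bounded histories in all spaces with Lipschitz $J$ (Theorem 3.3).

Several tools are borrowed. The error criterion in Lemma 3.1 is that of Solodov and Svaiter [12]. Pairing a monotone relation with a matrix that has nonpositive off-diagonal entries is a device from stability theory (Willems and Brockett [15]). The lower bound uses screw lines (von Neumann and Schoenberg [14]) and the convex interpolation technique of Taylor, Hendrickx and Glineur [13].

## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. Expanding the definition of $\phi$ gives
$$2\langle x-y,Jz-Jw\rangle=\phi(x,w)-\phi(x,z)-\phi(y,w)+\phi(y,z).\tag{2.1}$$
The function $\xi\mapsto\phi(x,J^{-1}\xi)$ is convex, and $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$. Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, inequality (1.1) implies
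$$\phi(x,y)\le\alpha^{-1}\|Jx-Jy\|^2.\tag{2.2}$$
The mapping $J$ is uniformly continuous on bounded sets. It is Lipschitz exactly when $E$ is 2-uniformly smooth.

**Lemma 2.1** (Alber [1]). *A point $z\in C$ equals $\Pi_Cx$, the minimizer of $\phi(\cdot,x)$ on $C$, if and only if $Jx-Jz\in N_C(z)$.*

**Lemma 2.2** (Rockafellar [11]). *The operator $A+N_C$ is maximal monotone, and its set of zeros is $VI(C,A)$.*

**Lemma 2.3.** *Suppose that $J$ is $\nu$-Hölder on the unit ball, where $0<\nu\le1$, and put $r=1+1/\nu$. Then $\|Jx-Jy\|^r\le KR^{r-2}\phi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

*Proof.* By homogeneity, take $R=1$. For $\|h\|\le1$, (2.1) gives
$$0\le\phi(x+h,y)=\phi(x+h,x)+\phi(x,y)+2\langle h,Jx-Jy\rangle,$$
and $\phi(x+h,x)\le K\|h\|^{1+\nu}$. Choose $h$ with $\langle h,Jx-Jy\rangle=-\|h\|\,\|Jx-Jy\|$ and $\|h\|=c\|Jx-Jy\|^{1/\nu}$, where $c$ is small. ∎

**Definition 2.1.** The space $E$ has *property* (Q) if there is $K$ such that, for all $x,y,z\in E$ and $0\le t\le2$,
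$$\phi(x,y)\le K\big(\phi(z,x)+\phi(z,y)\big),\tag{Q1}$$
$$\phi\big(x,J^{-1}((1-t)Jx+tJy)\big)\le Kt^2\phi(x,y).\tag{Q2}$$
Taking $z=y$ in (Q1) shows that $\phi$ is symmetric up to a constant.

**Lemma 2.4.** *Property* (Q) *holds if $J$ is Lipschitz, and also if $E=L_q$ with $1<q\le2$.*

*Proof.* In the first case $\phi(x,y)\asymp\|x-y\|^2\asymp\|Jx-Jy\|^2$, which suffices.

In the second case, put $r=q/(q-1)$, $\xi=Jx$, $\eta=Jy$ and $Ss=|s|^{r/2}\operatorname{sgn}s$. Taylor's formula gives the standard scalar estimates
$$\frac{|t|^r}{r}+\frac{|s|^r}{q}-t|s|^{r-2}s\ \asymp\ (|s|+|t-s|)^{r-2}(t-s)^2\ \asymp\ (St-Ss)^2 .$$
Integrate them for the normalized vectors $\hat\xi,\hat\eta$. This yields
$$\phi(x,y)\asymp(\|\xi\|-\|\eta\|)^2+\|\xi\|\|\eta\|\,\|S\hat\xi-S\hat\eta\|_2^2=\big\|\,\|\xi\|S\hat\xi-\|\eta\|S\hat\eta\,\big\|_2^2,\tag{2.3}$$
and (Q1) follows.

Inequality (Q2) is trivial for $x=0$, so let $\|\xi\|=1$. If $\|\eta\|\ge2$, then $\phi(x,y)\ge\|\eta-\xi\|^2/9$, and (2.2) gives (Q2). For $\|\eta\|\le5$, (2.3) gives
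$$\phi(x,y)\asymp\|S\xi-S\eta\|_2^2\asymp\int(|\xi|+|\eta-\xi|)^{r-2}|\eta-\xi|^2 .$$
If $\|\eta\|\le2$, this applies to both $\eta$ and $\xi+t(\eta-\xi)$, and again (Q2) follows. ∎

For any weights, put
$$\gamma_n=\sum_{j>n}p_j,\qquad U_0=1,\qquad U_n=\sum_{j=1}^np_jU_{n-j}.$$
By induction,
$$s_n=\sum_{j=1}^np_js_{n-j}+t_n\quad(n\ge0)\qquad\Longrightarrow\qquad s_n=\sum_{k=0}^nU_{n-k}t_k .\tag{2.4}$$
The same holds with $\le$ in both places. The choice $s_n=1$ gives
$$\sum_{k=0}^nU_{n-k}\gamma_k=1.\tag{2.5}$$

For $0<a<1$, the *weights of order $a$* are those of fractional differencing (see [8]), defined by $1-\sum_jp_jt^j=(1-t)^a$. They satisfy
$$p_1=a,\qquad p_{j+1}=\frac{j-a}{j+1}\,p_j,\qquad U_{n+1}=\frac{n+a}{n+1}\,U_n .$$
For these weights, put $v_j=U_{j-1}-U_j>0$ and $\lambda_n=1/U_n$. For $j,n\ge1$,
$$p_j\asymp j^{-1-a},\qquad\gamma_n\asymp n^{-a},\qquad v_j\asymp j^{a-2},\qquad\lambda_n\asymp n^{1-a}.$$
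Moreover $v_1=1-a$ and $v_{j+1}/v_j=(j-1+a)/(j+1)$. Hence
$$\lambda_{n+1}v_1\le\frac{1-a}{a}\lambda_n,\qquad\lambda_{n+1}v_{j+1}\le\Big(1-\frac1{j+a}\Big)\lambda_nv_j\quad(1\le j\le n).\tag{2.6}$$

## 3. Main results

Fix $x^*\in VI(C,A)$, and let $R$ bound the norms of $x^*$ and of the history. Write
$$d_{m,n}=\phi(y_m,z_n),\qquad d_{*,n}=\phi(x^*,z_n).$$
Throughout, $N\ge2$.

**Lemma 3.1.** *For any weights and either rule, $g_n\in\tau(A+N_C)y_n$ and*
$$d_{n,n}\le\sigma^2\phi(y_n,x_n),\tag{3.1}$$
$$d_{*,n}\le\sum_{j\ge1}p_jd_{*,n-j}-D_n,\qquad\text{where }D_n=\sum_{j\ge1}p_jd_{n,n-j}-d_{n,n}.\tag{3.2}$$

*Proof.* By Lemma 2.1, $\xi_n=Jw_n-\tau Ax_n-Jy_n$ lies in $N_C(y_n)$, and $g_n-\tau Ay_n$ is normal to $T_n$ at $z_n$. The latter vector is therefore a nonnegative multiple of $\xi_n$. This proves the inclusion.

Since $y_n,z_n\in T_n$, we have $\langle z_n-y_n,\xi_n\rangle\le0$ and $\langle y_n-z_n,g_n-\tau Ay_n\rangle\le0$. Adding these and using (1.1), we get
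$$\phi(y_n,z_n)+\phi(z_n,y_n)\le2\tau L\|y_n-z_n\|\,\|y_n-x_n\|\le\phi(z_n,y_n)+\sigma^2\phi(y_n,x_n).$$
This is (3.1). Finally, monotonicity gives
$$0\le\langle y_n-x^*,g_n\rangle=\sum_jp_j\langle y_n-x^*,Jz_{n-j}-Jz_n\rangle,$$
which is (3.2) by (2.1). ∎

The acceleration comes from the next lemma, which uses monotonicity between all pairs of iterates.

**Lemma 3.2.** *Take the weights of order $a$ and either rule, and let $\sigma^2\le\theta<a$. Put*
$$F_n=d_{n,n-1}+\sum_{j=0}^n(j+1)^{a-3}d_{n-j,n},\qquad e_n=(d_{n,n}-\theta d_{n,n-1})_+ .$$
*Then $\|w_n\|,\|y_n\|,\|z_n\|\le KR$, and*
$$\sum_{n=1}^N\lambda_nF_n\le K\Big(R^2\log N+\sum_{n=1}^N\lambda_ne_n\Big),\tag{3.3}$$
*where $K$ depends only on $\alpha$, $a$ and $\theta$.*

*Proof.* By convexity, $\phi(y_n,w_n)\le\sum_jp_jd_{n,n-j}$. Hence (3.1) gives $D_n\ge(a-\theta)d_{n,n-1}$ under either rule. By (3.2) and induction, $d_{*,n}\le4R^2$ and $D_n\le4R^2$. The norm bounds follow. We prove (3.3) in three steps.

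**Step 1.** For $0\le n\le N$, put
$$Y_n=y_n-\sum_{j=1}^nv_jy_{n-j}-U_nx^*,\qquad G_n=g_n-\sum_{j=1}^nv_jg_{n-j}.$$
We claim that
$$\sum_{n=0}^N\lambda_n\langle Y_n,G_n\rangle\ge0.\tag{3.4}$$
Adjoin an index $*$ preceding $0$, with $y_*=x^*$ and $g_*=0$. Define $c_{n,n}=1$, $c_{n,*}=-U_n$, $c_{n,i}=-v_{n-i}$ for $0\le i<n$, and $c_{n,i}=0$ for $i>n$. Then $Y_n=\sum_ic_{n,i}y_i$, $G_n=\sum_ic_{n,i}g_i$ and $\sum_ic_{n,i}=0$.

The matrix $M_{ik}=\sum_{n=0}^N\lambda_nc_{n,i}c_{n,k}$ is symmetric and has zero row sums. Thus the left side of (3.4) equals
$$-\sum_{i<k}M_{ik}\langle y_i-y_k,g_i-g_k\rangle .$$
Each pairing is nonnegative by Lemma 3.1. For $i<k$,
$$M_{ik}=-\lambda_k|c_{k,i}|+\sum_{n=k+1}^Nv_{n-k}\,\lambda_n|c_{n,i}|.$$
The sequence $\lambda_n|c_{n,i}|$, $n>i$, is constant if $i=*$, and nonincreasing otherwise by (2.6). Since $\sum_jv_j=1$, we get $M_{ik}\le0$. This proves (3.4).

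**Step 2.** Apply (2.4) to $Jz_n=Jw_n-g_n$. We obtain $Jz_n=h_n-\sum_{k=0}^nU_{n-k}g_k$, where
$$h_n=\sum_{k\ge1}\pi_{n,k}Jz_{-k},\qquad\pi_{n,k}=\sum_{i=0}^nU_{n-i}p_{i+k}.$$
By (2.5), $\sum_k\pi_{n,k}=1$. The recursion $\pi_{n,k}=U_np_k+\pi_{n-1,k+1}$ gives, by induction on $n$,
$$\pi_{n,k}=\frac{kp_k(n+a)U_n}{a(n+k)}.$$
For $n\ge1$, the ratio $\pi_{n,k}/\pi_{n-1,k}=\frac{n+a}{n}\cdot\frac{n+k-1}{n+k}$ differs from $1$ by at most $1/n$. Therefore
$$\|G_n+Jz_n-Jz_{n-1}\|=\|h_n-h_{n-1}\|\le R/n .$$
The term $n=0$ of (3.4) is at most $KR^2$. Consequently
$$\sum_{n=1}^N2\lambda_n\langle Y_n,Jz_n-Jz_{n-1}\rangle\le KR^2+2R\sum_{n=1}^N\frac{\lambda_n}{n}\|Y_n\|.\tag{3.5}$$

**Step 3.** By (2.1),
$$2\langle Y_n,Jz_n-Jz_{n-1}\rangle=d_{n,n-1}-d_{n,n}+\sum_{j=1}^nv_j(d_{n-j,n}-d_{n-j,n-1})+U_n(d_{*,n}-d_{*,n-1}).$$
Multiply by $\lambda_n$ and sum. The last terms telescope, because $\lambda_nU_n=1$. Group each term $-\lambda_{n+1}v_{j+1}d_{n-j,n}$ with the terms of index $n$, and use (2.6). The left side of (3.5) is then at least
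$$\sum_{n=1}^N\lambda_n\Big(d_{n,n-1}-\frac{d_{n,n}}a+\sum_{j=1}^n\frac{v_j}{j+a}\,d_{n-j,n}\Big)-KR^2 .$$
Since $d_{n,n}\le\theta d_{n,n-1}+e_n$ and $\theta<a$, the bracket is at least $c_0F_n-Ke_n$ for some $c_0>0$.

On the other hand, (1.1) and the Cauchy–Schwarz inequality give
$$\|Y_n\|\le\|y_n-z_n\|+\sum_{j=1}^nv_j\|y_{n-j}-z_n\|+U_n\|x^*-z_n\|\le Kn^{a/2}F_n^{1/2}+KRn^{a-1}.$$
Hence $2R\|Y_n\|/n\le\frac{c_0}2F_n+KR^2n^{a-2}$. As $\lambda_nn^{a-2}\le K/n$, inequality (3.5) yields (3.3). ∎

**Theorem 3.1.** *Let $E$ be uniformly smooth and 2-uniformly convex. Run* (1.3) *with rule* (Z), *the weights of order $a\in(0,1)$, and $\sigma^2<a$.*

(i) *For every bounded history, $g_n\to0$.*

(ii) *If $z_n=u$ for all $n<0$, then $z_n$ converges strongly to $\Pi_{VI(C,A)}u$.*

(iii) *If $J$ is $\nu$-Hölder on the unit ball, $0<\nu\le1$, and $a=2\nu/(2\nu+1)$, then*
$$\min_{1\le n\le N}\|g_n\|\le KR\,N^{-2\nu/(2\nu+1)}\log N,$$
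*where $K$ depends only on $E$, $\nu$ and $\sigma$. For Lipschitz $J$, the exponent is $2/3$.*

*Proof.* Take $\theta=\sigma^2$ in Lemma 3.2. By (3.1), $e_n=0$, so
$$\sum_{n=1}^N\lambda_nF_n\le KR^2\log N.\tag{3.6}$$

(i) By (3.6), $F_n\le KR^2n^{a-1}\log n\to0$. For each fixed $j$, both $y_{n-j}-z_n$ and $y_{n-j}-z_{n-j}$ therefore tend to $0$. Uniform continuity of $J$ and dominated convergence give $g_n=\sum_jp_j(Jz_{n-j}-Jz_n)\to0$.

(ii) Take $x^*=\Pi_{VI(C,A)}u$. By (i) and Lemma 2.2, all weak cluster points of $(y_n)$ lie in $VI(C,A)$. Hence $s_n=\phi(x^*,u)-\phi(y_n,u)$ satisfies $\limsup s_n\le0$.

For $n\ge1$, (3.1) gives $D_n\ge\gamma_n\phi(y_n,u)$, and $D_0\ge0$. Redefine $s_0=\phi(x^*,u)$. Then (3.2) gives
$$d_{*,n}\le\sum_{j=1}^np_jd_{*,n-j}+\gamma_ns_n .$$
By (2.4), $d_{*,n}\le\sum_{k=0}^nU_{n-k}\gamma_ks_k$. These coefficients sum to $1$ by (2.5), and each tends to $0$ for fixed $k$. Thus $d_{*,n}\to0$, and $z_n\to x^*$ by (1.1).

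(iii) Put $r=1+1/\nu$, so that $ar=2-a$. For $1\le n\le N$,
$$\|g_n\|\le\sum_{j\le n/2}p_j\|Jy_{n-j}-Jz_n\|+\sum_{j\le n/2}p_j\|Jy_{n-j}-Jz_{n-j}\|+KRn^{-a}.$$
Apply Hölder's inequality with weights $1/j$ to the first sum, and Jensen's inequality to the second. Since $1+ar=3-a$, Lemma 2.3 gives
$$R^{2-r}\|g_n\|^r\le K\Big((\log N)^{r-1}F_n+\sum_{j\le n/2}p_jF_{n-j}+R^2n^{a-2}\Big).$$
We have $\lambda_n\le K\lambda_{n-j}$ for $j\le n/2$. So (3.6) implies $\sum_{n=1}^N\lambda_n\|g_n\|^r\le K(R\log N)^r$. Finally, $\sum_{n=1}^N\lambda_n\asymp N^{2-a}=N^{ar}$. ∎

We next treat the rule used in [9].

**Theorem 3.2.** *Suppose in addition that $E$ has property* (Q), *and let $2/3<a<1$. There are $\sigma_0>0$ and $K$, depending only on $E$ and $a$, such that* (1.3) *with rule* (W), *the weights of order $a$ and $\sigma\le\sigma_0$ satisfies*
$$\min_{1\le n\le N}\phi(y_n,w_n)^{1/2}\le KR\,N^{-(1-a/2)}\sqrt{\log N}.$$
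*The same bound holds for $\|y_n-w_n\|$, and also for $\|g_n\|$ if $J$ is Lipschitz. Assertions* (i) *and* (ii) *of Theorem 3.1 hold as well.*

*Proof.* Let $\sigma^2\le\theta=a/2$. Since $3a-1>1$, we can choose $c$ so that the numbers $q_j=p_j/2+cj^{1-3a}$ sum to $1$. Put $t_j=p_j/q_j\le2$. Then
$$Jw_n=\sum_jq_j\big((1-t_j)Jy_n+t_jJz_{n-j}\big).$$
Convexity and (Q2) give
$$\phi(y_n,w_n)\le K\sum_j\frac{p_j^2}{q_j}\,d_{n,n-j}\le K\sum_jj^{a-3}d_{n,n-j}.$$
For $j\le n/2$, (Q1) gives $d_{n,n-j}\le K(d_{n,n}+d_{n-j,n}+d_{n-j,n-j})$. For the other $j$ we use $d_{n,n-j}\le KR^2$. Thus
$$\phi(y_n,w_n)\le K\Big(F_n+\sum_{j\le n/2}j^{a-3}F_{n-j}+R^2n^{a-2}\Big).$$
Put $\Sigma_N=\sum_{n=1}^N\lambda_n\phi(y_n,w_n)$. By (3.1), $e_n\le\sigma^2\phi(y_n,w_n)$. Hence (3.3) gives
$$\Sigma_N\le K(R^2\log N+\sigma^2\Sigma_N),$$
with $K$ independent of $\sigma$. If $K\sigma^2\le1/2$, then $\Sigma_N\le2KR^2\log N$. This proves the displayed rate. Its two variants follow from (1.1) and (3.1).

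The bound on $\Sigma_N$ also gives $\phi(y_n,w_n)\to0$. Hence $y_n-w_n\to0$, $y_n-z_n\to0$ and $g_n\to0$. For the constant history $u$, (3.1) and (2.1) give
$$D_n\ge\sum_jp_jd_{n,n-j}-\phi(y_n,w_n)=\sum_jp_j\phi(w_n,z_{n-j})\ge\gamma_n\phi(w_n,u).$$
The proof of Theorem 3.1(ii) now applies with $w_n$ in place of $y_n$. ∎

For the lower bound, we prescribe a slowly converging orbit and then build a norm whose duality mapping produces it. Euclidean norms are written $|\cdot|$.

**Lemma 3.3.** *Let $0<\beta\le1/2$, and let $H$ be a finite-dimensional Euclidean space. For $0\le n\le N$, let $\omega_n,\eta_n\in H$ and $f_n\in\mathbb R$ satisfy $|\omega_n|,|\eta_n|,|f_n|\le1$ and*
$$f_m-f_n-\langle\omega_m-\omega_n,\eta_n\rangle\ge\beta\big(|\omega_m-\omega_n|^2+|\eta_m-\eta_n|^2\big).\tag{3.7}$$
*To these data one can assign a norm on $H\times\mathbb R$ with the following properties. Here $P(\xi)$ is the $H$-component of $J^{-1}(\xi,1)$, and $\Lambda\ge1$ depends only on $\beta$.*

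(i) *$P(\eta_n)=\omega_n$ for all $n$.*

(ii) *The norm is $\Lambda$-equivalent to $|\cdot|$, inequality* (1.1) *holds with $\alpha=1/\Lambda$, and $J$ and $P$ are $\Lambda$-Lipschitz.*

(iii) *For each $\xi$, $P(\xi)$ depends continuously on the data.*

*Proof.* Put $\bar\omega_n=\omega_n-\beta\eta_n$ and $\bar f_n=f_n-\frac\beta2|\eta_n|^2$. This substitution lowers the left side of (3.7) by $\frac\beta2|\eta_m-\eta_n|^2$. Hence
$$\bar f_m-\bar f_n-\langle\bar\omega_m-\bar\omega_n,\eta_n\rangle\ge\tfrac\beta2|\bar\omega_m-\bar\omega_n|^2 .$$
Define
$$F(x)=\max\Big\{\tfrac12|x|^2-3,\ \max_n\big(\bar f_n+\langle x-\bar\omega_n,\eta_n\rangle+\tfrac\beta2|x-\bar\omega_n|^2\big)\Big\}.$$
This function is $\beta$-strongly convex and equals $\frac12|x|^2-3$ for $|x|\ge20$. Also $F(\bar\omega_n)=\bar f_n$, so $\eta_n\in\partial F(\bar\omega_n)$.

Let $\psi=F^*+\frac\beta2|\cdot|^2$. Then $\psi$ is $\beta$-strongly convex, $\nabla\psi$ is $(\beta+1/\beta)$-Lipschitz, and $\nabla\psi(\eta_n)=\omega_n$. For $|\xi|>20$ we have $\psi(\xi)=\frac{1+\beta}2|\xi|^2+3$. The vector $\nabla F^*(\xi)$ minimizes the strongly convex function $F-\langle\cdot,\xi\rangle$, so it depends continuously on the data.

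Now put
$$\Phi(\xi,s)=s^2\psi(\xi/s)+Ms^2 .$$
On $|\xi|>20|s|$ this is the quadratic form $\frac{1+\beta}2|\xi|^2+(M+3)s^2$, which also defines $\Phi$ at $s=0$. Elsewhere, with $v=\xi/s$, its second derivative in the direction $(h,k)$ is almost everywhere
$$\langle\nabla^2\psi(v)(h-kv),h-kv\rangle+2k\langle\nabla\psi(v),h-kv\rangle+2(\psi(v)+M)k^2 .$$
On $|v|\le20$, both $\psi$ and $\nabla\psi$ are bounded in terms of $\beta$. For large $M=M(\beta)$ we therefore have $cI\le\nabla^2\Phi\le KI$ almost everywhere, with constants depending only on $\beta$. The gradient of $\Phi$ is Lipschitz, so $\Phi$ is strongly convex.

Since $\Phi$ is even and 2-homogeneous, $\sqrt{2\Phi}$ is a norm. Take it as the dual norm. Then $J^{-1}=\nabla\Phi$ and $P=\nabla\psi$, which gives (i) and (iii). The Hessian bounds for $\Phi$, and the reciprocal bounds for $\Phi^*=\frac12\|\cdot\|^2$, give (ii). ∎

For arbitrary weights, let $X$ be a random variable with $\mathbb P(X=j)=p_j$, and put $\mu(t)=\mathbb E\min(X,t)$.

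**Lemma 3.4.** *Let $0<\varepsilon\le1/4$, and suppose that $\mu(t)=O(t^{1/3-\varepsilon})$ as $t\to\infty$. There is $\beta=\beta(\varepsilon)\in(0,1/2]$ with the following property. For every $\ell>0$ there are $c_\ell>0$ and infinitely many $N$ for which one can find:*

* *a skew operator $B$ on a finite-dimensional Euclidean space $H$;*
* *vectors $\zeta_n,\omega_n\in H$, $n\in\mathbb Z$, of norm at most $1/2$;*
* *numbers $f_0,\dots,f_N\in[-1,1]$ and $\rho\in(0,1/2]$;*

*such that*

(a) *$B\omega_n=\sum_jp_j\zeta_{n-j}-\zeta_n$ and $|B\omega_n|\ge c_\ell N^{-2/3}$;*

(b) *$\|B\|\le\ell$ and $\|B\|\,(|B\omega_n|+|\zeta_n-\zeta_{n-1}|)\le\ell\rho$;*

(c) *inequality* (3.7) *holds whenever $|\eta_n-\zeta_n|\le\rho$ for $0\le n\le N$.*

*Proof.* The constants $c_1,c_2,c_3,\delta$ below depend only on $\varepsilon$. The constant $K$ may also depend on the weights. Put $\Psi(\vartheta)=1-\mathbb Ee^{-i\vartheta X}$. For $0<\vartheta\le1$,
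$$|\Psi(\vartheta)|\le2\vartheta\mu(1/\vartheta)\le K\vartheta^{2/3+\varepsilon}.\tag{3.8}$$
Let $b\ge1$, to be fixed later. Since $\mu(n)/\sqrt n\to0$, there are infinitely many integers $N\ge4b$ at which this ratio is at least as large as at every later integer. For such $N$,
$$\mu(t)\le\mu(N)\sqrt{2t/N}\qquad(t\ge N).\tag{3.9}$$

Let $m(\vartheta)=\vartheta^{-3-\varepsilon}(1-b\vartheta)$ and $I=[\delta/N,1/b]$, where $0<\delta\le1$. We first work in $L^2(I;\mathbb C)$ with its real inner product. For real $t$, put
$$\zeta_t=e^{it\vartheta}\sqrt{|\Psi|m},\qquad\omega_t=-i\frac{\Psi}{|\Psi|}\zeta_t,$$
with $\Psi/|\Psi|=1$ at the finitely many zeros of $\Psi$. Let $B$ be multiplication by $-i|\Psi|$. Then $B$ is skew and $B\omega_t=-\Psi\zeta_t$, which is the identity in (a). Moreover $\langle\omega_t,\zeta_s\rangle=-G(t-s)$, where
$$G(t)=-\int_I\operatorname{Im}(\Psi e^{it\vartheta})\,m\,d\vartheta .$$

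**Step 1: convexity of $G$.** For $h\ge0$, put
$$\kappa(h)=\mathbb E\int_0^X(b+h+s)^{\varepsilon-1}\,ds .$$
The integral for $G''(t)$, extended to all of $(0,1/b]$, equals $\mathbb E\int_0^Xk(t-s)\,ds$, where
$$k(s)=\int_0^{1/b}\vartheta^{-\varepsilon}(1-b\vartheta)\cos(s\vartheta)\,d\vartheta .$$
The cosine transform of $\vartheta^{-\varepsilon}$ is a positive multiple of $|s|^{\varepsilon-1}$. The function $(1-b|\vartheta|)_+$ is the characteristic function of a Fejér density, whose mass on $[-b,b]$ is a positive absolute constant. By convolution, $k(s)\ge4c_1(b+|s|)^{\varepsilon-1}$. So the extended integral is at least $4c_1\kappa(h)$ for $|t|\le h$.

By (3.8) and (3.9), the part over $(0,\delta/N)$ has modulus at most
$$2\int_0^{\delta/N}\mu(1/\vartheta)\vartheta^{-\varepsilon}\,d\vartheta\le12\,\delta^{1/4}\mu(N)N^{\varepsilon-1}.$$
For $h\le N$ we have $\kappa(h)\ge\mu(N)(3N)^{\varepsilon-1}$. Choosing $\delta$ small therefore gives $G''(t)\ge2c_1\kappa(h)$ for $|t|\le h\le N$. With $Q(h)=h^2\kappa(|h|)$, we conclude that
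$$G(h)-G(0)-hG'(0)\ge c_1Q(h)\qquad(|h|\le N).\tag{3.10}$$

**Step 2: increments.** For $h>0$ and $\vartheta\le1/b$,
$$|e^{ih\vartheta}-1|\le3h\min\Big(\vartheta,\frac1{b+h}\Big),\qquad|\Psi(\vartheta)|\le2\vartheta\,\mathbb E\int_0^X\mathbf 1_{\{s\le1/\vartheta\}}\,ds .$$
Hence
$$|\omega_h-\omega_0|^2=|\zeta_h-\zeta_0|^2\le18h^2\,\mathbb E\int_0^X\!\!\int_0^{1/s}\min\Big(1,\frac1{(b+h)^2\vartheta^2}\Big)\frac{d\vartheta}{\vartheta^{\varepsilon}}\,ds\le c_2Q(h).\tag{3.11}$$
Since $X\ge1$, we also have $Q(h)\ge1/(3b)$ for $|h|\ge1$.

**Step 3: sizes.** By (3.8),
$$\|B\|\le Kb^{-2/3},\qquad|B\omega_n|+|\zeta_n-\zeta_{n-1}|\le K,$$
$$|\zeta_n|=|\omega_n|\le KN^{2/3},\qquad|G'(0)|\le KN^{1/3}.$$
In addition, $|B\omega_n|^2\ge\int_{1/(4b)}^{1/b}|\Psi|^3m\,d\vartheta>0$, and this lower bound does not depend on $N$.

We need these estimates, together with (3.10) and (3.11) for integers $1\le|h|\le N$. They involve finitely many integrals of continuous functions. Replace Lebesgue measure on $I$ by the finitely supported measure of a fine Riemann sum. The identities and the bound on $\|B\|$ persist, and the other estimates persist up to a factor $2$. Thus we may take $H$ finite-dimensional.

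**Step 4: conclusion.** Put $f_n=-nG'(0)$ and $\rho=c_3b^{-1/2}$. Let $h\ne0$ be the first index minus the second in (3.7). Then $\rho\le c_3\sqrt{3Q(h)}$. If $|\eta_n-\zeta_n|\le\rho$ for all $n$, the left side of (3.7) is at least
$$c_1Q(h)-\rho\sqrt{c_2Q(h)}\ge\tfrac12c_1Q(h),$$
provided that $c_3$ is small. Both squares on the right side of (3.7) are at most $Q(h)$ times a constant depending only on $\varepsilon$. This gives (c) with $\beta=\beta(\varepsilon)$.

Since $b^{-2/3}=o(b^{-1/2})$, we can fix $b$, independently of $N$, so that (b) holds. Finally, divide the vectors and $\rho$ by a sufficiently large constant times $N^{2/3}$, and divide $f_n$ by the square of this number. This preserves (b) and (c), and gives the size conditions and the inequality in (a). ∎

Fix $E$, the weights, a rule and $\sigma\in(0,1)$. Let $\mathcal R_N$ be the supremum of $\min_{0\le n\le N}\|g_n\|$ over all $C$, $A$, $\tau$ with $\tau L\le\sigma\alpha$ and all histories, subject to the history and some solution lying in the unit ball.

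**Theorem 3.3.** *For any weights and any $\varepsilon>0$, there is a separable, 2-uniformly convex and 2-uniformly smooth space $E$ such that, for both rules and every $\sigma\in(0,1)$,*
$$\limsup_{N\to\infty}N^{2/3+\varepsilon}\,\mathcal R_N=\infty .$$

*Proof.* We may assume $\varepsilon\le1/4$. We take $C=E$ and $\tau=1$, so that $T_n=E$ and $g_n=Ay_n$. There are two cases.

**Case 1.** Suppose that $\mu(t)\ne O(t^{1/3-\varepsilon})$. Take $E=\mathbb R$, the constant history $1$, and
$$Ax=\min(\sigma x,r_N),\qquad r_N=\frac{\sigma\mu(N+1)}{4N+2}\le\frac\sigma2 .$$
Then $Ax=r_N$ for $x\ge1/2$. We have $\mu(N+1)=\sum_{k\le N}\gamma_k$, so summing (2.5) over $n\le2N$ gives $\mu(N+1)\sum_{k\le N}U_k\le2N+1$. By (2.4) and induction,
$$y_n=z_n=1-r_N\sum_{k\le n}U_k\ge\tfrac12\qquad(0\le n\le N).$$
Thus $\mathcal R_N\ge r_N$, which proves the assertion.

**Case 2.** Suppose that $\mu(t)=O(t^{1/3-\varepsilon})$. Take $\beta$ from Lemma 3.4 and the corresponding $\Lambda$ from Lemma 3.3. Let $\ell\le1/(2\Lambda)$, and take $N$ and the other data from Lemma 3.4. Put $\xi_n=\zeta_n+B\omega_n$ for rule (W), and $\xi_n=\zeta_{n-1}$ for rule (Z).

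Let $\mathcal K$ be the compact convex set of all $\eta=(\eta_0,\dots,\eta_N)$ with $|\eta_n-\zeta_n|\le\rho$. For each $\eta\in\mathcal K$, Lemma 3.3 provides a norm and a mapping $P_\eta$. Define
$$\Theta(\eta)_n=\zeta_n+B\omega_n-BP_\eta(\xi_n).$$
The mapping $\Theta$ is continuous. Since $\omega_n=P_\eta(\eta_n)$, property (b) gives
$$|\Theta(\eta)_n-\zeta_n|\le\Lambda\|B\|\,(\rho+|\zeta_n-\xi_n|)\le2\Lambda\ell\rho\le\rho .$$
By Brouwer's theorem, $\Theta$ has a fixed point $\eta$.

Give $H\times\mathbb R$ the norm belonging to this $\eta$, and put $A(x,t)=(Bx,0)$. This operator is linear, skew and $\Lambda^2\ell$-Lipschitz, and $0$ is a solution. Take the history $z_n=J^{-1}(\zeta_n,1)$, $n<0$. Induction in (1.3) gives, for $0\le n\le N$,
$$Jw_n=(\zeta_n+B\omega_n,1),\qquad Jx_n=(\xi_n,1),\qquad Jy_n=(\eta_n,1),$$
$$Ay_n=(B\omega_n,0),\qquad Jz_n=(\zeta_n,1).$$
The history has norm at most $2\Lambda$, and the iteration is homogeneous. After division by $2\Lambda$, the history lies in the unit ball, and (a) gives
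$$\min_{0\le n\le N}\|g_n\|\ge\frac{c_\ell}{2\Lambda^2}\,N^{-2/3}.\tag{3.12}$$

Let $E$ be the $\ell_2$-sum of these spaces over both rules, all $\ell=1/k\le1/(2\Lambda)$ with $k\in\mathbb N$, and all admissible $N$. Its duality mapping acts coordinatewise. Hence $J$ is $\Lambda$-Lipschitz and (1.1) holds with $\alpha=1/\Lambda$. Each example extends to $E$ by zero on the other summands. Given $\sigma$, choose such an $\ell$ with $\ell\le\sigma/\Lambda^3$. Then (3.12) bounds $\mathcal R_N$ from below for infinitely many $N$. ∎

Theorems 3.1–3.3 and Lemma 2.4 give the answer to our question.

**Corollary 3.1.** *Fix either rule. Call $s>0$ attainable if there are weights such that, in every 2-uniformly convex and 2-uniformly smooth space, $\mathcal R_N=O(N^{-s})$ for all sufficiently small $\sigma$. Then every $s<2/3$ is attainable, and no $s>2/3$ is attainable.*

## 4. Examples

**Example 4.1** (finite depth). Suppose that only finitely many weights are nonzero, and put $m_k=\sum_jj^kp_j$. Take $E=C=\mathbb C$, $\tau Ax=isx$ with small $s>0$, and rule (W). Then $z_n=(1-is-s^2)w_n$. The sequence $z_n=e^{n\chi}$ is an orbit if
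$$(1-is-s^2)\sum_jp_je^{-j\chi}=1 .$$
The implicit function theorem gives a root
$$\chi=-\frac{is}{m_1}-\frac{m_2}{2m_1^3}\,s^2+O(s^3).$$
Only finitely many points of the history matter, and their moduli tend to $1$ as $s\to0$. Choosing $s^2=m_1^3/(m_2N)$, we obtain
$$\liminf_{N\to\infty}\sqrt N\,\mathcal R_N\ge\Big(\frac{m_1^3}{e\,m_2}\Big)^{1/2}.$$
So finite depth does not improve the exponent $1/2$.

For the weights $(1-\delta,\delta)$ of (1.2), the damping factor is $m_2/m_1^3=(1+3\delta)/(1+\delta)^3$, which is less than $1$ for $\delta>0$. At $\delta=1/4$, the value chosen in [9], it equals $112/125$. These orbits therefore decay more slowly with (1.2) than without it.

**Example 4.2** (infinite depth). The weights of order $2/3$ are
$$\tfrac23,\ \tfrac19,\ \tfrac4{81},\ \tfrac7{243},\ \dots$$
In $L_q$, $1<q\le2$, one may take $\alpha=\nu=q-1$. The table compares the best-iterate exponents proved above, up to logarithms, with those that Lemmas 3.1 and 2.3 give for $p_1=1$.

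| Space | Quantity | No inertia | Weights of order $a$ |
|---|---|---|---|
| Lipschitz $J$ | $\lVert g_n\rVert$ | $1/2$ | $2/3$, rule (Z) |
| $L_q$ | $\lVert g_n\rVert$ | $(q-1)/q$ | $(2q-2)/(2q-1)$, rule (Z) |
| $L_q$ | $\lVert y_n-w_n\rVert$ | $1/2$ | any exponent below $2/3$, rule (W), small $\sigma$ |

**Remark 4.1.**

(i) Dual convex combinations with fixed weights can accelerate the method, as [9] suggests. Under rule (W), Example 4.1 shows that a better exponent requires infinite depth.

(ii) Theorems 3.1 and 3.2 improve the best-iterate order $N^{-1/2}$ of [6] for monotone operators, with no additional projections or evaluations of $A$. The price is the storage and averaging of past iterates.

(iii) No separate anchoring sequence is needed for strong convergence. For a constant history, the tail $\gamma_n$ of the weights plays that role. The demigeneralized mapping of [9] is not treated here.

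(iv) The rates concern the best iterate, which can be identified because $g_n$ and $y_n-w_n$ are computed. Theorem 3.3 uses specially constructed norms and nonconstant histories. It does not say that $2/3$ is optimal in a Hilbert space or in $L_q$, and it does not restrict methods with time-dependent coefficients or restarts.
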